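\documentclass[twocolumn,aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}
\title{How to Schedule a League}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A league of $N$ strictly ranked teams is studied. The weaker team wins
each game with a fixed, known probability $0<q<1/2$, every team plays
$t$ games, and the team with the most wins is champion. We find the
optimal schedule as $N\to\infty$, when fixtures may depend on earlier
results, rematches are allowed, and teams need not play on the same
days. There is a sharp threshold at $t_c=(\ln N)/D$, with
$D=(1-2q)\ln[(1-q)/q]$. If $t$ exceeds $t_c$ by a fixed factor, a
suitable schedule puts the best team first with probability tending to
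one. If $t\simeq\tau\ln N$ with $\tau<1/D$, the best attainable rank of
the champion is $N^{\nu+o(1)}$, with an explicit exponent $\nu(\tau)>0$.
No other rule for naming the champion improves the threshold or the
exponent. When any rule is allowed, we also find the limiting optimal
probability that the best team wins, given $cN$ games in total and a cap
of $t_c+O(\sqrt{t_c})$ games per team. It is a piecewise linear function
of $c$ times a Gaussian distribution function.
\end{abstract}
\maketitle

\section{Introduction}

Selection by repeated contests occurs in sports, in biological
evolution, in markets, and in experiments based on paired comparisons.
A single contest is an unreliable guide to merit, and contests are
costly, so one would like to know how few of them suffice. In sports the
traditional arrangement is the league: nobody is eliminated, everybody
plays equally often, and the title goes to the team that wins most.

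Ben-Naim and Hengartner \cite{bh,bhrv} studied this format for $N$
ranked teams with a fixed upset probability $q$. Using scaling
arguments, they found that $t$ games per team against random opponents
produce a champion of rank $n_*\sim N/\sqrt t$, so that the best team
needs a total of $T\sim N^3$ games to prevail. They brought this number
close to $N$ by eliminating teams, and concluded that leagues are
ineffective. They also asked how many games the best team needs, what
rank the champion of a short season has, and what the optimal way to
choose a champion is.

The same model appears in computer science as maximum finding with noisy
comparisons. Of order $N$ games suffice for a fixed error probability
\cite{frpu}, and playoffs with $O(\ln N)$ rounds are known
\cite{frpu,aghkk}. The cost of using only a few stages has been studied
\cite{cmm,bmp}, and the leading term of the total number of games is
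known when the error probability tends to zero \cite{zhu}. The largest
number of comparisons made with one item is called fragile complexity,
and it has been analyzed in the absence of upsets \cite{afs}. To our
knowledge, the optimal number of games per team in the presence of upsets
was known only up to a constant factor, even with no restriction on how
the champion is named.

Here we answer the three questions of Ref.~\cite{bh} for large $N$,
keeping the rules of the league and letting only the fixtures depend on
earlier results. With $p=1-q$, the number of games per team that the
best team needs is
\begin{equation}
\label{tc}
t_c=\frac{\ln N}{D},\qquad D=(p-q)\ln\frac pq ,
\end{equation}
to leading order. The total is thus $N\ln N/(2D)$ rather than $N^3$. For
$q\le0.22$, the length $t_c$ is even smaller than $\log_2N$, the number
of games played by the winner of a knockout. For shorter seasons of
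logarithmic length we find the exact exponent of the champion's rank.
In both regimes, counting wins is as good as any other use of the
results. Finally, for competitions that may name their champion freely,
we obtain the limiting optimal success probability under simultaneous
limits on the games per team and on the total.

\section{League competition}

The teams have ranks $1$ (best) to $N$. Each game is won by the stronger
team with probability $p=1-q$, independently of the past, and
$0<q<1/2$ is fixed. A {\em competition} is a procedure, possibly
randomized, that picks the two teams for each game from the results so
far and eventually names a champion. It knows $N$ and $q$ but not the
ranking, which we take to be uniformly random. After a random shuffle of
the labels, our schedules work equally well for every fixed ranking.

A {\em league of length $t$} is a competition in which every team plays
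exactly $t$ games and the team with the most wins is champion, ties being
broken by lot. For leagues we assume that $Nt$ is even. The {\em score}
of a team is its number of wins minus its number of losses. ``With high
probability'' means with probability tending to one as $N\to\infty$.

We write $\lambda=p/q$, $L=\log_\lambda N$, and
\[
D(s\|u)=s\ln\frac su+(1-s)\ln\frac{1-s}{1-u}.
\]
Then $D=D(p\|q)$ and
\begin{equation}
\label{kl}
D(s\|q)=D(s\|p)+(2s-1)\ln\lambda .
\end{equation}
For $0<\tau<1/D$ define
\begin{equation}
\label{nu}
\nu(\tau)=1-\tau(2s-1)\ln\lambda .
\end{equation}
Here $s=1$ if $\tau\le1/\ln(1/q)$, and otherwise $s\in(p,1)$ solves
$\tau D(s\|q)=1$. By (\ref{kl}), $\nu\ge\tau D(s\|p)>0$, with equality
in the first inequality when $s<1$.

\begin{theorem}
Let $N\to\infty$ with $t/\ln N\to\tau\in(0,\infty)$.

(a) If $\tau>1/D$, there are leagues of length $t$ in which, with high
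probability, the best team has more wins than every other team.

(b) If $\tau<1/D$, then for every $\epsilon>0$ there are leagues of
length $t$ whose champion has rank at most $N^{\nu(\tau)+\epsilon}$ with
high probability.

(c) If $\tau<1/D$, then for every $\epsilon>0$, in any competitions with
at most $t$ games per team, the champion has rank at least
$N^{\nu(\tau)-\epsilon}$ with high probability.
\end{theorem}

Let $\Phi$ be the standard normal distribution function. Let $\psi$ be
the piecewise linear function that interpolates $\psi(k)=\lambda^{-k}$
at the integers, and put
\begin{equation}
F(c)=1-\psi\big((p-q)c\big),\qquad F(\infty)=1 .
\end{equation}

\begin{theorem}
Fix $0<c\le\infty$ and a real number $z$. Let $N\to\infty$ with
$[(p-q)t-L]/\sqrt{4pqt}\to z$. Among competitions with at most $t$ games
per team and at most $cN$ games in total, the largest probability that
the best team is champion tends to
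\begin{equation}
\label{master}
F(c)\,\Phi(z).
\end{equation}
For finite $c$ and no limit on the games per team, it tends to $F(c)$.
\end{theorem}

For example, when $q=1/4$, totals of $2N$, $4N$, and $6N$ games give the
optimal probabilities $2/3$, $8/9$, and $26/27$. For large $c$ we have
$\ln(1-F)\simeq-Dc$, in agreement with Ref.~\cite{zhu}.

\begin{table}[t]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$&0.1&0.2&1/4&1/3&0.44\\
\hline
$1/\ln(1/q)$&0.434&0.621&0.721&0.910&1.22\\
$1/D$&0.569&1.20&1.82&4.33&34.6\\
\hline
\end{tabular}
\caption{The two special values of $\tau$. The exponent $\nu$ is linear
up to the first and vanishes at the second.}
\end{table}

The threshold has a simple meaning. The best team ends with a score near
$(p-q)t$. A team that always faces stronger opponents reaches the score
$x$ with probability at most $\lambda^{-x}$, so $N$ such teams hardly
get past $L$. Equating the two scores gives (\ref{tc}). The difficulty
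is that every game has a favorite. The schedule must hold all rivals
down almost as if they were always underdogs, although strong opponents
are unknown, scarce, and limited to $t$ games each.

We begin with the limitation that applies to all schedules. Let $Y_k$ be
a random walk from $0$ with steps $+1$ and $-1$ of probabilities $p$ and
$q$. For $p\le s\le1$, the standard estimates are
\begin{subequations}
\label{ld}
\begin{align}
\PP\big(\max_{k\le t}Y_k\ge(2s-1)t\big)&\le e^{-tD(s\|p)},\\
\PP\big(Y_t\ge(2s-1)t\big)&=e^{-tD(s\|p)+o(t)}.
\end{align}
\end{subequations}

Fix a rank $n$. Draw a uniform ranking $\sigma$ and an independent
uniform team $j$, and form $\sigma'$ by moving $j$ to place $n$ while
keeping the order of the other teams. The ranking $\sigma'$ is again
uniform. Let $\PP$ and $\PP'$ describe the competition played under
$\sigma$ and $\sigma'$. Call a game {\em critical} if it is between $j$
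and a team that $j$ was moved past. Let $Z$ be the number of critical
games won by the $\sigma'$-favorite minus the number that it lost. A
step of $Z$ is upward with probability $q$ under $\PP$ and $p$ under
$\PP'$. All other games have the same odds under both laws. Hence
\begin{equation}
\label{lr}
\PP'(A)=\EE\big[\lambda^Z;A\big]
\end{equation}
for any event $A$ determined at a stopping time, with $Z$ evaluated at
that time.

Under $\PP$ the team $j$ is independent of the results, so it is
champion with probability $1/N$. Under $\PP'$ it has rank $n$. The
probability $Q_n$ that the champion has rank $n$ therefore obeys
\begin{equation}
\label{converse}
Q_n\le\PP'(Z>b)+\lambda^b/N
\end{equation}
for every $b$, with $Z$ evaluated at the end. Moving one team to the top
is the perturbation used in Ref.~\cite{zhu}, and (\ref{converse}) is
analogous to converse bounds in channel coding \cite{ppv}.

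\medskip\noindent{\it Proof of Theorem 1(c).} There are at most $t$
critical games. Take $b=(2s-1)t$. The last term of (\ref{converse}) is
$N^{-\nu+o(1)}$. The first term vanishes if $s=1$, and otherwise it is
at most $N^{-\nu+o(1)}$ by (\ref{ld}). These bounds do not depend on $n$
or on the schedule. Summing over $n<N^{\nu-\epsilon}$ completes the
proof.\epf

\section{Preliminary rounds}

The season opens with rounds that test nearly every team against a
stronger one. The opponents are taken from teams that have already been
rejected, so that a contender spends no games on testing others. The
idea of comparing against an item known not to be the best comes from
Ref.~\cite{afs}. Rejected teams will return in Section IV.

Throughout, $t$ is large and $\ln N\le Ct$, where $C$ denotes constants
that depend only on the fixed parameters. We set
\[
h=\lceil\ln^2t\rceil,\qquad\Gamma=\exp(t^{0.41}),
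\]
and write $\eta$ for any quantity that is $O(e^{-h/C})$. Such a quantity
is smaller than every power of $t$.

A {\em knockout} is a balanced single-elimination tournament whose
matches are decided by a majority of $2h+1$ games. With $n$ entrants it
takes at most $3h\lceil\log_2n\rceil$ games per team and $3hn$ games in
all. The strongest entrant wins except with probability $\eta$.

A {\em trial} is a rule by which a challenger plays at most $h$ games
against one opponent and then passes or fails. We require that it passes
against a stronger opponent with probability at most $1/\lambda$.

A {\em round} on $n$ teams has a parameter $t^{0.3}\le K\le t^{0.6}$.
Each team independently picks a uniform bin among $M=\lceil n/K\rceil$.
The bins $v\le\lceil2^{-h}M\rceil$ are roots, and any other bin $v$ is a
child of bin $\lceil v/h^2\rceil$. Every bin has at most $h$ ancestors.
The bins are processed in increasing order.
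\begin{itemize}
\item A bin is void if it has more than $2K$ teams, or if it has a parent
that produced no gatekeeper. Its teams are rejected and play no games.
\item In any other root, all teams are rejected without a trial. In any
other child, each team takes a trial against the gatekeeper of the parent
and is rejected if it fails.
\item If a bin is not void and has children, its rejected teams, if any,
play a knockout. The winner is the {\em gatekeeper} of the bin.
\end{itemize}
A team that passes plays only its trial, and no team plays more than
$3h^3K$ games. The round takes at most $4hn$ games. The bins with
children hold at most $n/h^2+K$ teams on average, so the knockouts take
at most $3n/h+3hK$ games on average.

\begin{lemma}
\label{round}
(a) The $r$th strongest team in a round gets no trial, or a trial against
a stronger team, with probability at most $rK/n+\eta$.

(b) The expected number of teams whose trial is against a weaker team is
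at most $Chn/K$.
\end{lemma}

\pf If $n\le K$ there are no trials and both claims are trivial.
Otherwise $n/K\le M\le2n/K$. The given team falls in a root with
probability at most $2^{-h}+1/M$. Condition on its falling in another
bin, with ancestors $v_1,\dots,v_a$ listed from the root to the parent.

For each other team, sample in advance the trial it would have against a
stronger opponent, and mark the team if that trial fails. List these
$n-1$ teams from strongest to weakest, and continue the list with dummy
teams that receive bins and marks in the same way. Put $G_0=0$, and let
$G_b$ be the first position after $G_{b-1}$ that holds a marked team of
bin $v_b$. The gaps $G_b-G_{b-1}$ are independent geometric variables
with a common mean at most $M/(1-1/\lambda)\le Cn/K$.

Except with probability $\eta$, none of the $a+1$ bins has more than $2K$
teams, $G_a\le n-1$, and each knockout in $v_1,\dots,v_a$ is won by its
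strongest entrant. In that case the gatekeeper of $v_b$ exists and has
position at most $G_b$. This follows by induction, because the team at
$G_b$ is rejected: either it is in the root, or it is marked and weaker
than the gatekeeper of $v_{b-1}$.

The given team then gets a trial. Its opponent is stronger only if one
of the $r-1$ stronger teams picked $v_a$, which has probability at most
$(r-1)/M$. This proves (a). Its opponent is weaker only if $G_a\ge r$.
Since $G_a$ is dominated by a sum of $h$ gaps, summing over $r$ gives at
most $Chn/K+n\eta$, which proves (b).\epf

We stack rounds into a {\em ladder} with a top level $J\le t$ and a
deadline $t-W$, where $W$ is either $\lceil t^{0.8}\rceil$ or
$\lceil t^{0.45}\rceil$. In its trial, the challenger passes as soon as
it is one win ahead, and fails if this does not happen within $h$ games.
Let the {\em class} $S_{\ell,k}$ consist of the teams that pass their
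first $\ell$ trials in a total of $k$ games, at which point their score
is $\ell$. All teams start in $S_{0,0}$.

For $\ell=0,\dots,J-1$ in turn, we hold a separate round in each class
$S_{\ell,k}$ with $k\le t-W$. We use $K=t^{0.6}$ if $k\le t-t^{0.7}$ and
$K=t^{0.3}$ otherwise. Every team leaves the ladder with at least $W/2$
of its $t$ games unplayed. A team {\em stumbles} in a class if it takes
part in the round of that class but does not pass a trial against a
weaker team there.

Let $\theta_\ell$ be the first time at which $Y_k\ge\ell$, and define
\begin{gather*}
m_\ell=N\lambda^{-\ell},\qquad f(\ell,k)=\PP(\theta_\ell=k),\\
\pi(\ell)=\PP(\theta_\ell\le t-W),\qquad
S_\ell=\bigcup_{k\le t-W}S_{\ell,k}.
\end{gather*}

\begin{lemma}
\label{ladder}
(a) $\EE|S_{\ell,k}|\le\Gamma m_\ell f(\ell,k)$ and
$\sum_{\ell,k}\EE|S_{\ell,k}|\le CN$.

(b) The team of a given rank belongs to $S_{\ell,k}$ with probability at
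most $f(\ell,k)$. Two teams of given ranks both do so with probability
at most $f(\ell,k)^2$.

(c) The team of rank $n$ stumbles in $S_{\ell,k}$ with probability at
most
\begin{equation}
\label{stumble}
\Big(2t\sqrt{n/m_\ell}+\eta\Big)f(\ell,k)+\frac{t}{\sqrt{n\,m_\ell}} .
\end{equation}
\end{lemma}

\pf Given the past, a challenger passes in exactly $g$ games with
probability at most $f(1,g)$, and at most $f(1,g)/\lambda$ if its opponent
is stronger. Multiplying over the trials and summing over their lengths
gives (b).

By Lemma~\ref{round}(b), the expected fraction of a class that passes in
$g$ games is at most $\lambda^{-1}(1+Ch/K)f(1,g)$. The expected
population of a level therefore decreases geometrically. Along any
sequence of classes, at most $t^{0.7}$ rounds use $K=t^{0.3}$. The
factors $1+Ch/K$ thus multiply to at most $\exp(Cht^{0.4})\le\Gamma$,
which gives (a).

For (c), write $f=f(\ell,k)$, assume $f>0$, and put
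$n_0=f\sqrt{n\,m_\ell}$. Apply (\ref{lr}) when the rounds below level
$\ell$ have ended. If $j\in S_{\ell,k}$, then $j$ has played only $\ell$
trials, each against one opponent and each won by one game, so
$Z\le\ell$. Under $\PP$, the team $j$ is independent of the class. Hence
\[
\PP'\big(j\in S_{\ell,k},\,|S_{\ell,k}|\le n_0\big)
\le\frac{\lambda^\ell n_0}{N}=f\sqrt{\frac{n}{m_\ell}} .
\]
Now suppose that the class is larger than $n_0$ and that the team is its
$r$th strongest member. It stumbles with probability at most
$rt/n_0+\eta$, by Lemma~\ref{round}(a) and because a trial against a
weaker team fails with probability $\eta$. By (b), the expectation of
$r$ on the event of membership is at most $f+nf^2$. Adding the two cases
gives (\ref{stumble}).\epf

We use (\ref{stumble}) in two forms. Summing over classes shows that the
team of rank $n$ stumbles below level $x$ with probability at most
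\begin{equation}
\label{single}
3t^3\sqrt{n/m_x}+\eta .
\end{equation}
Next, let $d=\lceil40\log_\lambda t\rceil$. For $n\le m_{\ell+d}$, the
bound (\ref{stumble}) is at most
\begin{equation}
\label{strong}
t^{-18}f(\ell,k)+e_{n,\ell,k},\qquad\sum e_{n,\ell,k}\le1 .
\end{equation}
The sum runs over all classes that hold a round and all
$n\le m_{\ell+d}$.

It is convenient to give each team $i$ an independent copy $Y^i$ of the
walk $Y$, and to decide each game by the next unused step of its
favorite. The score of a team then follows its own walk for as long as
it meets only weaker teams. The next lemma says that the ladder loses
few strong teams, even among those whose walks are exceptionally good.

\begin{lemma}
\label{luck}
Let $x\le J$ and $m\le m_{x+d}$. Let $A$ be the event
$\{\theta_x\le t-W\}$ or an event $\{Y_t\ge B\}$, and suppose that
$m\PP(A)\ge t^{20}$. With probability $1-O(t^{-17})$, at least
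$m\PP(A)/2$ teams $i$ of rank at most $m$ have $Y^i\in A$ and do not
stumble below level $x$.
\end{lemma}

\pf For $\ell<x$, the probability of $A$ given the walk up to
$\theta_\ell=k$ is a function $g(\ell,k)$, and
$\sum_kf(\ell,k)g(\ell,k)\le\PP(A)$. Suppose that team $i$ reaches
$S_{\ell,k}$ without stumbling. Whether it gets a trial, and against
whom, is independent of its unused steps. Failure against a weaker team
is a decreasing event in these steps while $A$ is increasing, so the two
are negatively correlated \cite{harris}.

The probability that $i$ first stumbles in this class and has $Y^i\in A$
is therefore at most $g(\ell,k)$ times (\ref{strong}). The expected number
of such teams, over all classes, is at most $t^{-17}m\PP(A)+1$. Apply
Markov's inequality to this number, and Chebyshev's inequality to the
binomial number of teams with $Y^i\in A$.\epf

\section{Full seasons}

After the ladder, most teams still have nearly all their games to play,
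and these games must not carry a weak team to the top. Let
$W=\lceil t^{0.8}\rceil$ and $\phi=e^{-W^2/2t}$. For $0\le y\le J$ define
\[
y'=\max(y-d,0),\quad\mu_y=m_y\pi(y'),\quad M_y=\lceil\mu_y/t^3\rceil .
\]
We assume that $1\le J\le t$ and
\begin{equation}
\label{supply}
\mu_J\ge t^{20}.
\end{equation}
Since $\mu_y$ decreases with $y$, the same bound holds for all $y\le J$.
The season has six phases.

{\em 1. Ladder.} Play the ladder, and let $S_{\ell_i,k_i}$ be the last
class of team $i$. Then declare each team a {\em wild card} independently
with probability $\phi$. Wild cards sit out phases 2 and 4.

{\em 2. Reserves.} Each remaining team picks a uniform color in
$\{0,\dots,J\}$. The teams of color $y$ that belong to $S_{y'}$ are
thrown independently into $M_y$ groups. Each nonempty group of at most
$\Gamma^3$ teams plays a knockout. The winners form the {\em reserve}
$R_y$.

{\em 3. Playoff.} Further games may be played, at most $t^{0.7}$ per
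team. This phase is used only in Section V.

{\em 4. Equal records.} Let two teams play whenever they have the same
last class, have the same numbers of wins and losses in this phase, have
gained a score of less than $W$ in this phase, and have each played fewer
than $t-1$ games. Stop when there is no such pair. The teams that still
have fewer than $t-1$ games are {\em unfinished}.

{\em 5. Games against reserves.} Each member of a reserve can be called
once as an opponent. That game is its {\em extra game}, and it is left
out of its own count of games and its score $X$ for now. Each unfinished
team in turn plays until it has $t-1$ games. Every opponent is drawn
uniformly from the other uncalled members of $R_y$, where $y$ is the
element of $\{0,\dots,J\}$ nearest to the current value of $X-3W$.

{\em 6. Last games.} The teams that were never called are paired
uniformly at random for their extra game. Their number is even because
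$Nt$ is even.

We abandon this prescription if no opponent is available, if more than
$M_y/4$ members of some $R_y$ would be called, or if the next game would
make it impossible to finish with exactly $t$ games per team. The season
is then completed arbitrarily, so it is always a league of length $t$.
The last condition never interrupts a run that would otherwise reach the
end, and we may ignore it.

In phases 1--3, team $i$ plays fewer than $W/2$ games beyond its first
$k_i$. It therefore enters phase 4 with fewer than $t-1$ games, and it
leaves phase 4 with a score of at most $\ell_i+2W$.

\begin{lemma}
\label{season}
Assume (\ref{supply}). There is an event of probability $1-o(1)$ on which
the season runs as prescribed. For each integer $y\ge0$, the expected
number of teams of rank greater than $m_J$ that finish with a score above
$y+3W$, counted on this event, is at most
\begin{equation}
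\label{weak}
Ct^2\,\Gamma\,m_y\,\pi(y).
\end{equation}
\end{lemma}

\pf {\em Quality of the reserves.} With high probability, for every
$y\le J$ the set $S_{y'}$ contains at least $\mu_y/2$ teams of rank at
most $m_y$. This is Lemma~\ref{luck} for $y\ge d$, and it is trivial for
$y<d$. Also $\EE|S_{y'}|\le\Gamma\lambda^d\mu_y$ by
Lemma~\ref{ladder}(a), so with high probability
$|S_{y'}|\le\Gamma^2\mu_y$ for all $y$.

Given these facts, a group of color $y$ receives no team of rank at most
$m_y$ with probability at most $e^{-t^2/C}$. It is too large with
probability at most $t^3/\Gamma$. By Markov's inequality, with high
probability and for every $y$, all but $M_y/t$ of the groups produce a
winner of rank at most $m_y$. We work on this event.

Until the prescription is abandoned, each opponent from $R_y$ is drawn
from at least $M_y/2$ teams. A team of rank greater than $m_y$ thus
beats it with conditional probability at most $q+2/t$.

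{\em The climb of one team.} Let $n_i$ be the rank of team $i$. Let $y_i$
be the smallest $y\le J$ with $m_y<n_i$, or $J$ if there is none. Then
$n_i\le m_{y_i-1}$, so
\begin{equation}
\label{harm}
\sum_i\lambda^{y_i}\le\sum_{n=1}^N\frac{\lambda N}{n}\le CtN .
\end{equation}
Fix $y\ge0$, put $B=y+3W$, and define
\begin{align*}
w(\ell,k)&=\PP(\theta_{y+W-\ell}\le t-k),\\
u_i&=\lambda^{\max(\ell_i,y_i)-y}\,w(\ell_i,k_i).
\end{align*}
Suppose that $y\le J$ or $n_i>m_J$. We claim that, given phases 1--4,
\begin{equation}
\label{climb}
\PP(\text{team $i$ has $X\ge B$ at some time})\le Ct\,u_i .
\end{equation}
The times considered run from the end of phase 4 until phase 5 ends or
is abandoned.

Let $X_k$ be the score after $k$ games, stopped on reaching $B$, and let
$H(x,k)=\PP(\theta_{B-x}\le t-k)$. The function $H$ increases with $x$,
and no game is won with probability above $p$. Hence $H(X_k,k)$ is a
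supermartingale. Its initial value is at most $w(\ell_i,k_i)$. Put
$a=\max(\ell_i,y_i)+3W$. If $a\ge B$, then (\ref{climb}) follows at once.

If $a<B$, our assumption implies $n_i>m_{y_i}$, so the team wins with
probability at most $q+2/t$ whenever $X\ge a$. It starts below $a$, and
to reach $B$ it must climb from some last visit to $a$. Given $X_k=a$,
the probability of reaching $B$ in time without dropping below $a$ is at
most
\[
\Big(1+\frac{2}{qt}\Big)^t\lambda^{a-B}H(a,k).
\]
Indeed, replacing $q+2/t$ by $q$ costs at most the first factor, and a
path from $a$ to $B$ is $\lambda^{B-a}$ times less likely with win
probability $q$ than with $p$. Since
$H(a,k)\PP(X_k=a)\le w(\ell_i,k_i)$, summing over $k$ proves
(\ref{climb}).

For every $\ell$, the Markov property of $Y$ gives
\begin{equation}
\label{conv}
\sum_{k\le t}f(\ell,k)w(\ell,k)\le\PP(\theta_{y+W}\le t)\le\pi(y).
\end{equation}
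We bound $\lambda^{\max(\ell_i,y_i)}$ by
$\lambda^{\ell_i}+\lambda^{y_i}$ and use Lemma~\ref{ladder}(a,b) with
(\ref{harm}) and (\ref{conv}). The result is
\begin{equation}
\label{crude}
\EE\sum_iu_i\le Ct\,\Gamma\,m_y\pi(y).
\end{equation}
The extra game adds at most one to a score, so (\ref{climb}) and
(\ref{crude}) give (\ref{weak}).

{\em The reserves suffice.} In phase 4, give weight
$e^{\xi g}/\cosh^r\xi$, with $\xi=W/t$, to a team that has gained $g$ in
$r$ games. A game between equal records conserves the total weight, as
in balancing games \cite{spencer}. A team that gains $W$ has weight at
least $1/\phi$. Thus at most $\phi|S_{\ell,k}|$ teams with last class
$S_{\ell,k}$ gain $W$, and at most $\phi N$ teams do so in all.

Let $1\le y\le J$. A team calls on $R_y$ only if it is unfinished and
has $X\ge y+3W$. Using (\ref{climb}) and $m_y\pi(y)\le\mu_y$, we bound
the expected number of such teams in four cases.

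(i) Wild cards contribute at most $Ct^2\phi\Gamma\mu_y$, by
(\ref{crude}).

(ii) The other unfinished teams that did not gain $W$ have distinct
records within each last class. There are at most $Ct^4$ of them.

(iii) Teams that gained $W$ and have $y_i\le\ell_i+d$ contribute at most
$Ct^2\phi\Gamma\lambda^d\mu_y$, by Lemma~\ref{ladder}(a) and
(\ref{conv}).

(iv) A team that gained $W$ and has $y_i>\ell_i+d$ satisfies
$\ell_i<J$ and $k_i\le t-W$, so it stumbled in its last class. Its rank
is at most $m_{\ell_i+d}$. By (\ref{strong}), (\ref{harm}), and
(\ref{conv}), these teams contribute at most $Ct^{-15}\mu_y+1$. For the
terms $e_{n,\ell,k}$ we have bounded the probability in (\ref{climb}) by
one.

Since $\phi\Gamma\lambda^d$ is smaller than every power of $t$ and
$\mu_y\ge t^{20}$, the total is at most $Ct^{-15}\mu_y$. The same bound
holds for $y=0$, because $\mu_0=N$ and the expected number of unfinished
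teams is at most $2\phi N+Ct^4$. Each team makes at most $t$ calls. The
calls on $R_y$ therefore exceed $M_y/4$ with probability $O(t^{-11})$,
and a sum over $y$ completes the proof.\epf

\section{Perfect champions}

We now prove Theorem 1(a). Here $L/t$ tends to a limit smaller than
$p-q$. Choose $J$ with $t^{21}\le m_J<\lambda t^{21}$. Then $1-\pi(J)$ is
exponentially small in $t$, so (\ref{supply}) holds. We apply
Lemma~\ref{season} with $y=\lceil L\rceil+W$. With high probability,
every team of rank greater than $m_J$ finishes with a score of at most
$L+5W$.

The playoff deals with the remaining rivals. Choose $x$ with
$t^{80}\le m_x<\lambda t^{80}$. By (\ref{single}) and a union bound,
$S_x$ contains every team of rank at most $m_J$ with high probability.
By Lemma~\ref{ladder}(a), also $|S_x|\le\Gamma^2$ with high probability,
and we skip the playoff otherwise.

Throw the teams of $S_x$ independently into $t^{50}$ groups and hold a
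knockout in each nonempty group. With high probability, the teams of
rank at most $m_J$ land in different groups and all win them. The group
winners then play a balanced single-elimination tournament with matches
of $U=2\lceil t^{0.6}\rceil+1$ games. The whole playoff takes fewer than
$t^{0.7}$ games per team. With high probability every long match goes to
its favorite. Each team of rank $2\le n\le m_J$ then plays at least $U$
games as the underdog.

A team that is the underdog $V$ times finishes with the score
$(p-q)(t-2V)$ plus a martingale with $t$ bounded increments. By Azuma's
inequality, with high probability this martingale is smaller than
$(p-q)U$ in absolute value for all teams of rank at most $m_J$. The best
team thus finishes above $(p-q)(t-U)$, and the others among these teams
finish below it. Since $(p-q)(t-U)>L+5W$, the best team is the sole
leader.\epf

\section{Imperfect champions}

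Next we prove Theorem 1(b). Let $s$ be as in (\ref{nu}). It is enough to
treat small $\epsilon$. Put $\delta=\epsilon/2$ and
\[
J=\lfloor(2s-1)t-\delta L\rfloor,\qquad m_J=N^{\nu+\delta+o(1)} .
\]
By (\ref{ld}), $\pi(J)\ge e^{-tD(s\|p)-o(t)}\ge N^{-\nu-o(1)}$, so
(\ref{supply}) holds. We omit the playoff.

If $s=1$, let $s'=1$. Otherwise choose $s'\in(s,1)$ close enough to $s$
that
\[
\gamma=\nu+\delta-\tau D(s'\|p)
\]
is positive. When $s=1$ we have $\gamma\ge\delta$ automatically. Put
$B=\lceil(2s'-1)t\rceil$. We count the strong and the weak teams that
finish with a score of at least $B$.

Let $m=m_J\lambda^{-W}$ and $\rho=\PP(Y_t\ge B)$, so that
$m\rho\phi=N^{\gamma+o(1)}$. By Lemma~\ref{luck}, with high probability
at least $m\rho/2$ teams of rank at most $m$ have $Y^i_t\ge B$ and never
stumble. With high probability at least $m\rho\phi/4$ of them are wild
cards. These teams meet only weaker opponents before phase 5.

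By Lemma~\ref{ladder}(b), the expected number of teams of rank at most
$m$ in $S_{y'}$ is at most $m\pi(y')\le\lambda^{-W}\mu_y$. With high
probability, therefore, each $R_y$ contains at most $M_y/t^3$ of them.
Moreover, at least $N/2$ teams take part in phase 6. The draws of
opponents use fresh randomness, so even given all the walks $Y^i$, each
of our wild cards meets a stronger team in phases 5 and 6 with
probability $O(t^{-2})$. By Markov's inequality, with high probability
at least half of them never do. Each of these finishes with the score
$Y^i_t$. Hence at least $N^{\gamma-o(1)}$ teams of rank at most $m_J$
finish at $B$ or above.

For the weak teams we use (\ref{weak}) with $y=B-3W-1$. By (\ref{kl})
and (\ref{ld}), the expected number of teams of rank greater than $m_J$
that finish at $B$ or above is at most
\[
N\lambda^{-B}e^{-tD(s'\|p)+o(t)}=N^{1-\tau D(s'\|q)+o(1)} .
\]
If $s<1$, the exponent is negative and with high probability there is no
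such team. If $s=1$, then $B=t$ and the exponent is
$1-\tau\ln(1/q)=\gamma-\delta$. The weak teams then form a vanishing
fraction of the teams with a perfect record, among which the lot is
drawn. In both cases the champion has rank at most
$m_J\le N^{\nu+\epsilon}$ with high probability.\epf

\section{Linear schedules}

It remains to prove Theorem 2. The difference $\max_{k\le t}Y_k-Y_t$ is
bounded in probability. The central limit theorem thus gives
\begin{equation}
\label{clt}
\PP(\theta_{L'}\le t')\to\Phi(z)
\end{equation}
whenever $L'=L+o(\sqrt t)$ and $t'=t+o(\sqrt t)$.

We first show that no competition does better than (\ref{master}). Use
(\ref{converse}) with $n=1$, $a=\lfloor L^{1/4}\rfloor$, and $b=L-a$. Let
$A$ be the event that $Z$ ever reaches $a$. After that moment at most
$t$ critical games remain, so
\[
Q_1\le\PP'(A)\,\PP(\theta_{L-2a}\le t)+\lambda^{-a}.
\]
Without a limit on $t$, the second factor is replaced by one. It
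suffices to show that $\PP'(A)\le F(c)+o(1)$ for finite $c$.

The critical games are those in which $j$ is the underdog under
$\sigma$. Each game has one underdog, so under $\PP$ their expected
number is at most $c$. Stop $Z$ when it reaches $a$ or when the
competition ends, and put $u=(p-q)c$. Wald's identity \cite{wald} gives
$\EE[-Z]\le u$, and (\ref{lr}) gives $\PP(A)\le\lambda^{-a}$. Hence
$\EE[-Z;A^c]\le u+o(1)$ and $\PP(A^c)\to1$. Since $\psi$ is convex and
decreasing, Jensen's inequality yields
\[
\PP'(A^c)=\EE\big[\psi(-Z);A^c\big]\ge\psi(u)-o(1),
\]
as required.

To attain (\ref{master}), fix a finite $0<c'<c$. We begin with one round
on all $N$ teams, with $K=t^{0.6}$ and the following trial. Draw an
integer $r$ with mean $(p-q)c'$ from the two integers that enclose this
mean. The challenger fails as soon as its score equals $-r$, and passes
if it survives $h$ games. Against a stronger team it passes with
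probability $\eta$, and the trial has mean length at most $c'$. Against a
weaker team it passes with probability at least
$1-\EE\lambda^{-r}=F(c')$. By Lemma~\ref{round}(a), the best team passes
with probability at least $F(c')-o(1)$.

The games in trials against stronger teams are dominated by a sum of $N$
independent variables, each at most $h$ and of mean at most $c'$. The
other trials and the knockouts take $o(N)$ games on average. The round
therefore takes at most $(c'+o(1))N$ games with high probability. By
Lemma~\ref{round}(b), the number $N'$ of survivors has mean at most
$ChN/K$.

Shuffle the survivors and play the ladder, with $N'$ and $t-h$ in place
of $N$ and $t$, and with the smaller choice of $W$. Let $J$ be the
smallest nonnegative integer with $N'\lambda^{-J}\le t^{10}$. Then
$J\le L$. By (\ref{single}) and (\ref{clt}), the best team, if present,
reaches $S_J$ with probability at least $\Phi(z)-o(1)$. With high
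probability $|S_J|\le\Gamma^2$. A knockout on $S_J$ then takes
$O(ht^{0.41})<W/2$ games per team, and we name its winner champion.

By Lemma~\ref{ladder}(a), the ladder and this knockout take
$O(h\,\EE N')=o(N)$ games on average. We stop if either limit on the
number of games is about to be exceeded, which has probability $o(1)$.
The best team is champion with probability at least
$F(c')\Phi(z)-o(1)$. Letting $c'\to c$ proves (\ref{master}), and letting
$z\to\infty$ gives the last claim of Theorem 2.\epf

\section{Conclusions}

In summary, the cubic cost of a league comes from its random fixtures.
When the fixtures respond to the results, a league with equal numbers of
games and a title decided by wins identifies the best team with
$(1+o(1))(\ln N)/D$ games per team. In shorter seasons of length
$\tau\ln N$ it reaches the rank $N^{\nu(\tau)+o(1)}$. No competition with
the same cap on games per team improves the threshold or the exponent.
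Elimination does reduce the total number of games, and (\ref{master})
gives the price in reliability.

These results are asymptotic, and our schedules are not designed for
leagues of realistic size. We have proved that the Gaussian factor in
(\ref{master}) is attained only when the champion may be named freely;
for leagues it is an upper bound. Our schedules also let teams wait
while others play. If the season must fit into $t$ match days, with at
most one game per team per day, Theorem 1(c) still applies, but we have
not determined the threshold.

\end{document}
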